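# Line Networks Are Asymptotically the Worst Networks for Overlapped Chunked Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chunked codes (CC) and overlapped chunked codes (OCC) reduce the cost of random linear network coding by coding within randomly chosen chunks of size $\alpha$. Heidarzadeh and Banihashemi gave sufficient chunk sizes for line networks, cubic in the length and in the inverse overhead. We determine the worst-case packet error exponent of these codes over all networks with $N$ interior nodes, of any topology, and all schedules that do not depend on the code's random choices. It equals the exponent of a line whose nodes transmit in turn. This holds for every fixed finite field, overhead $\lambda$ and overlap parameter $\tau$, when the message length grows first and $N$ and $\alpha$ then grow in proportion. The exponent is positive exactly when $\alpha/N$ exceeds an explicit constant, which is $\tau(4/\lambda^2+O(1/\lambda))$ for small $\lambda$. Below that constant, the packet error rate on the line stays bounded away from zero. Our upper bounds on the error rates hold at all finite sizes and use no conjecture on banded matrices.

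## I. Introduction

Random linear network codes need no knowledge of the topology or of the transmission schedule, but their cost per packet grows with the message length. Chunked codes [3] keep the first property and lower the cost: each transmission combines packets from one randomly chosen chunk. The cost is then linear in the chunk size $\alpha$, called the aperture. In overlapped chunked codes [4], [5], the chunks share message packets.

Heidarzadeh and Banihashemi [1], [2] studied small apertures on a line of $l$ links, with $k$ message packets and a schedule of capacity $(1+\lambda)k$. When each packet lies in $\tau$ chunks, their guarantees require
$$\alpha=\Omega\big((l^3/\lambda^3)\,\tau\ln(l\tau/\lambda\epsilon)\big).$$
For CC ($\tau=1$), this gives packet error rate $\epsilon$. For OCC, they place an upper bound on that rate between two powers of $\epsilon$, assuming a conjecture on banded random matrices. They remark in [2] that other networks can be treated by a union bound.

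Related work treats random traffic on lines [6] and overlaps on a single link [7]. Other work designs codes for a given distribution of the ranks of the chunks [8], [9]. The error exponents of [10] concern Poisson traffic on a fixed network, where the loss due to the size of the network is not visible. We know of no sharp result for arbitrary schedules on arbitrary networks.

We ask how far the guarantees of [1] can be improved, both in strength and in the class of networks. Our contributions are as follows.

- We bound the rank delivered by each chunk in every network with $N$ interior nodes. Cycles, broadcast and reordering are allowed, and the numbers of links and routes do not enter. A chunk whose share of the capacity is $\mu$ delivers expected rank at least $\mu-2\sqrt{N\mu}-N$, measured with respect to the packets sent by the source (Theorem 1).

- We deduce unconditional finite-size bounds on the error rates of CC and OCC. For $0<\lambda\le1$, on every such network, the packet error rate is at most $\epsilon$ once
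$$\alpha\ \ge\ (1+2\lambda)\,\frac{\tau}{\lambda^2}\Big(2\sqrt N+\sqrt{2\ln(4/\epsilon)}\Big)^2. \tag{1}$$

- We prove a matching lower bound on a line, for one of the schedules considered in [1]. When $k\to\infty$ and then $N$ and $\alpha$ grow in proportion, this gives the exact worst-case error exponent and the exact critical value of $\alpha/N$ (Theorem 4). In this limit, no topology and no schedule has a smaller exponent than that line.

Several ideas in the proofs come from elsewhere. Viewing innovative packets as jobs in queues follows [10], [11]. The change of measure in Lemma 2 adapts an identity of Rains [12] and of Emrah, Janjigian and Seppäläinen [13] for planar last-passage percolation; we observe that it needs no planarity. Recovering large deviations from a stationary model through its boundary follows the approach of [14]. The ranks on a line with Poisson transmissions form the $q$-TASEP of Borodin and Corwin [15], whose law of large numbers [16], [17] we use for Theorem 4(iii). An analogue of Theorem 3 for the exclusion process was obtained from exact formulas in [18].

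All proofs are in the appendices.

## II. Model and Problem Statement

A network has a source, a sink and $N$ interior nodes. A line of length $l$ has $N=l-1$. A *schedule* is a finite set of transmissions, fixed independently of the code's random choices. Each transmission has a sender, a sending time, and one or more receivers, which get it at arbitrary later times.

A *path* is a sequence of transmissions in which the first is sent by the source, each later one is sent by a node that has already received its predecessor, and the last is received by the sink. The *capacity* is the largest number of paths no two of which share a transmission. By shortening a path, we may assume that all its transmissions but the first are sent by interior nodes.

We work over a field of size $Q$ and put $t=1/Q$. In [1], $Q=2$. The $k=qb$ message packets form $q\ge\tau$ *blocks* of size $b$, arranged in a cycle. Chunk $\omega$ consists of blocks $\omega,\dots,\omega+\tau-1$ modulo $q$. The aperture is $\alpha=\tau b$ and the overlap is $\gamma=(\tau-1)b$.

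At each transmission, the sender picks $\omega$ independently and uniformly from all $q$ chunks. It sends an *$\omega$-packet*, which is a linear combination with independent uniform coefficients. The source combines the message packets of chunk $\omega$. Any other node combines the $\omega$-packets it has received. The combination may be zero. The sink decodes all chunks jointly.

A message packet is unrecoverable exactly when some vector in the kernel of the decoding matrix is nonzero at its position. By symmetry, this has the same probability for every packet. That probability is the *packet error rate* (PER). The *message error rate* (MER) is the probability that some packet is unrecoverable. Our goal is the largest PER over all networks with $N$ interior nodes and all schedules of capacity at least
$$(1+\lambda)k=\mu q,\qquad \mu=(1+\lambda)b .$$

Let the matrix $H_\omega$ express the sink's $\omega$-packets in terms of those sent by the source, and let $F_\omega$ be its rank. This counts the dense $\omega$-packets, in the language of [1]. The source's coefficients are uniform and independent of the $H_\omega$. Row operations therefore give the following property.

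**(B)** Given all the $H_\omega$, the decoding matrix is row-equivalent, apart from zero rows, to a matrix with independent rows, of which $F_\omega$ are uniform on the coordinates of chunk $\omega$ and zero elsewhere.

Our results use the following functions of $0\le u<1$ and $s\ge0$:
$$g(u)=-\sum_{j\ge0}\ln(1-ut^j)=\sum_{r\ge1}\frac{u^r}{r(1-t^r)},\qquad \rho(u)=ug'(u)=\sum_{r\ge1}\frac{u^r}{1-t^r},$$
$$\phi_{N,\mu}(u,s)=\mu u(1-e^{-s})-N\big[g(u)-g(ue^{-s})\big],$$
$$\Lambda_{N,\mu}(s)=\sup_u\phi_{N,\mu}(u,s),\qquad \Psi_{N,\mu}=\sup_u\,[\mu u-N\rho(u)] .$$
The last three make sense for real $N,\mu\ge0$. They are homogeneous of degree one in $(N,\mu)$, nondecreasing in $\mu$ and nonincreasing in $N$. Differentiating in $s$ gives
$$\phi_{N,\mu}(u,s)=\int_0^s\big[\mu ue^{-r}-N\rho(ue^{-r})\big]\,dr. \tag{2}$$
Since $\sum_{r\ge1}(2^r-1)^{-1}<2$, we also have
$$\frac{u}{1-u}\le\rho(u)\le\frac{u}{1-u}+2. \tag{3}$$
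Throughout, $\theta=e^{-s}$.

## III. CC and OCC over Arbitrary Networks

Fix $n=\lceil\mu q\rceil$ paths that share no transmission. They may visit the nodes in different orders. To avoid paying separately for each route, we let all paths through a node share one store of tokens.

The *token process* has a parameter $u\in(0,1)$ and a mark $X_e\in\{0,1\}$ on each transmission $e$ of these paths. Interior node $v$ starts with $y_v$ tokens, and $Y=\sum_v y_v$. The path transmissions are handled in order of sending time, with ties broken arbitrarily.

1. If $e$ starts a path, it carries a new token with probability $uX_e$.
2. Otherwise, the token carried by the predecessor of $e$, if there is one, joins the store of the sender of $e$. If that store now holds $M$ tokens, $e$ takes one of them with probability $X_e(1-t^M)$.

Let $D$ be the number of paths whose last transmission carries a token. Tokens can be realized as linearly independent packets, which gives the following comparison.

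**Lemma 1.** *Fix the chunk choices of all transmissions and the initial stores. Suppose that only transmissions of chunk $\omega$ have $X_e=1$. Then the code and the token process can be coupled so that $F_\omega\ge D-Y$.*

For independent marks, each step of the token process preserves one and the same product distribution. The order of the steps is irrelevant to this, which is why the topology disappears from the next bound.

**Lemma 2.** *Let the marks be independent Bernoulli$(p)$ variables, with $0<p\le1$, and let $0<s\le\ln Q$. There is a distribution of the initial stores, independent of the marks, for which*
$$\mathbb E\,\theta^{D-Y}\le e^{-\phi_{N,np}(u,s)}.$$

The chunks compete for transmissions, so their ranks are dependent. Negative association lets us multiply the bounds nevertheless.

**Theorem 1.** *Consider any network with $N$ interior nodes and any schedule of capacity at least $\mu q$. For every set $\Omega$ of chunks and every $0\le s\le\ln Q$,*
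$$\mathbb E\exp\Big(-s\sum_{\omega\in\Omega}F_\omega\Big)\le e^{-|\Omega|\Lambda_{N,\mu}(s)}.$$
*Moreover, $\mathbb EF_\omega\ge\Psi_{N,\mu}\ge\mu-2\sqrt{N\mu}-N$.*

We next count kernel vectors by the run of blocks they occupy. A run of $m\le q-\tau$ blocks has $mb$ unknowns and meets $m+\tau-1$ chunks. Define
$$I_m=\sup_{0\le s\le\ln Q}\big[(m+\tau-1)\Lambda_{N,\mu}(s)-mbs\big],\qquad I_*=\sup_{0\le s\le\ln Q}\big[\Lambda_{N,\mu}(s)-bs\big].$$

**Theorem 2.** *Under the assumptions of Theorem 1,*
$$\mathrm{PER}\le\sum_{m\ge1}me^{-I_m}+e^{-qI_*},\qquad \mathrm{MER}\le q\sum_{m\ge1}e^{-I_m}+e^{-qI_*}.$$

**Corollary 1.** *Suppose also that $0<\lambda\le1$ and $\Delta:=\lambda b-2\sqrt{N\mu}-N\ge\sqrt{2\mu}$. Then*
$$\mathrm{PER}\le3\exp\Big(-\frac{\Delta^2}{2\mu}-\frac{\gamma\Delta}{\mu}\Big)+\exp\Big(-\frac{q\Delta^2}{2\mu}\Big).$$
*In particular, for $0<\lambda\le 1$ and $0<\epsilon<1$, condition (1) implies $\mathrm{PER}\le\epsilon$.*

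## IV. CC and OCC over Line Networks

The *lockstep line* has source $v_0$, interior nodes $v_1,\dots,v_N$ and sink $v_{N+1}$. In each of $\lceil\mu q\rceil$ rounds, $v_0,\dots,v_N$ transmit in this order. Each packet reaches the next node before the following packet is sent. This is one of the schedules of [1], and its capacity is $\lceil\mu q\rceil$.

Its limit for long messages is the *Poisson line*. There, a single chunk is sent, and $v_0,\dots,v_N$ transmit at the points of independent unit-rate Poisson processes, with immediate delivery. Let $R(N,\mu)$ be the rank of the transfer matrix from $v_0$ to $v_{N+1}$ at time $\mu$. It is nonincreasing in $N$ and nondecreasing in $\mu$.

Give round $j$ of the lockstep line the time $j/q$, and let $q\to\infty$ with $N$ and $\mu$ fixed. The transmissions of any fixed number of chunks converge to independent Poisson processes, one for each chunk and sender. The ranks depend only on the order of these transmissions and on the coefficients. Hence any fixed number of the $F_\omega$ converge in distribution to independent copies of $R(N,\mu)$. Theorem 1 does not involve $b$, so for all $\mu\ge0$ it gives
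$$h(N,\mu):=\mathbb E\,e^{-sR(N,\mu)}\le e^{-\Lambda_{N,\mu}(s)},\qquad 0\le s\le\ln Q. \tag{4}$$

On a line, the spaces through which packets can influence the sink are nested. This gives a reverse inequality for some smaller line.

**Lemma 3.** *Let $N\ge1$, $\mu>0$, $0<u<1$ and $0<s\le\ln Q$. There are an integer $0\le N'<N$ and a real $0\le\mu'\le\mu$, with $N'=N-1$ or $\mu'=\mu$, such that*
$$h(N',\mu')\ge\frac{e^{-\phi_{N',\mu'}(u,s)}}{e\,(\mu+N+1)}.$$

For the optimal $u$, inequality (4) forces the smaller line to be nearly the whole line. Thus Theorem 1 is exact on the exponential scale.

**Theorem 3.** *For fixed $\nu,\kappa>0$ and $0\le s\le\ln Q$,*
$$\lim_{b\to\infty}-\frac1b\ln h(\lfloor\nu b\rfloor,\kappa b)=\Lambda_{\nu,\kappa}(s).$$

## V. Comparison Results

Fix $Q$, $\tau\ge1$, $\lambda>0$ and $\nu>0$, and let $N=\lfloor\nu b\rfloor$. Thus $\alpha/N\to\tau/\nu$ as $b\to\infty$. Define
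$$P_{\rm all}(b)=\limsup_{q\to\infty}\ \sup\ \mathrm{PER},\qquad P_{\rm line}(b)=\liminf_{q\to\infty}\ \mathrm{PER}\text{ on the lockstep line}.$$
The supremum is over all networks with $N$ interior nodes and all schedules of capacity at least $(1+\lambda)k$. Put
$$\mathcal E=\inf_{m\ge1}\ \sup_{0\le s\le\ln Q}\big[(m+\tau-1)\Lambda_{\nu,1+\lambda}(s)-ms\big],\qquad C_Q(\lambda)=\min_{\frac1{1+\lambda}<u<1}\frac{\rho(u)}{(1+\lambda)u-1},$$
where $m$ ranges over the integers.

**Theorem 4.** *For these fixed parameters, the following hold.*

*(i) The worst case over all networks has the same exponent as the lockstep line:*
$$\lim_{b\to\infty}-\frac1b\ln P_{\rm all}(b)=\lim_{b\to\infty}-\frac1b\ln P_{\rm line}(b)=\mathcal E .$$

*(ii) $\mathcal E>0$ if and only if $\nu C_Q(\lambda)<1$.*

*(iii) If $\nu C_Q(\lambda)>1$, then $\liminf_{b\to\infty}P_{\rm line}(b)\ge1-\Psi_{\nu,1+\lambda}>0$.*

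The critical aperture is therefore $\tau\,C_Q(\lambda)\,N$. To estimate it, let $\delta=\sqrt{1+\lambda}-1$. The minimum of $u/[(1-u)((1+\lambda)u-1)]$ is $\delta^{-2}$, attained at $u=(1+\lambda)^{-1/2}$. By (3),
$$4/\lambda^2\le\delta^{-2}\le C_Q(\lambda)\le\delta^{-2}+2\delta^{-1}.$$
So $C_Q(\lambda)=4/\lambda^2+O(1/\lambda)$ as $\lambda\to0$, over every field. Numerically, $C_2(1)\approx8.0$ and $C_2(0.1)\approx450$. The coefficient of $N$ in (1) is within a factor $1+2\lambda$ of the best possible.

Theorem 4 also shows where the advantage of larger overlaps reported in [1] must end. Suppose $\alpha/N$ tends to a value strictly between $C_Q(\lambda)$ and $\tau C_Q(\lambda)$. Then CC has exponentially small PER on every network, while OCC with the same aperture loses a constant fraction of the message on the line. Such apertures are below those assumed in [1].

Theorem 4 compares exponents. We do not claim that the lockstep line has the largest PER at every finite size. The lower bounds concern the codes of Section II, in which chunks are chosen uniformly at random. The conjecture of [1] is bypassed, not settled.

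*Example (the number of nodes cannot be replaced by the path length).* Let the source send $\lceil\mu q/N\rceil$ separate packets to each of $N$ relays, and let each relay then send as many to the sink. Every path has length two. As $q\to\infty$, the numbers of $\omega$-packets into and out of a relay become independent Poisson variables $A,B$ of mean $x=\mu/N$. That relay contributes at most $\min(A,B)$ to $F_\omega$.

The second and fourth moments of $A-B$ are $2x$ and $12x^2+2x$. Hölder's inequality gives $\mathbb E|A-B|\ge2x/\sqrt{1+6x}$, so $\mathbb E\min(A,B)\le x-x/\sqrt{1+6x}$. At most $\sum_\omega F_\omega$ packets are recoverable. Hence
$$\liminf_{q\to\infty}\mathrm{PER}\ge(1+\lambda)(1+6\mu/N)^{-1/2}-\lambda .$$
For $\lambda\le1/4$, even a PER of $\lambda$ requires $\mu\ge N/(32\lambda^2)$.

## Appendix I: Proofs for Section III

By Euler's identity,
$$\pi_u(y)=e^{-g(u)}\frac{u^y}{\prod_{j=1}^y(1-t^j)},\qquad y=0,1,\dots,$$
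is a probability distribution. It satisfies
$$\mathbb E_{\pi_u}\theta^y=e^{g(\theta u)-g(u)},\qquad \mathbb E_{\pi_u}t^y=1-u. \tag{5}$$

**Proof of Lemma 1.** Give node $v$ an initial supply of $y_v$ extra $\omega$-packets, which it includes in its combinations with fresh uniform coefficients. Represent each extra packet, and each $\omega$-packet sent by the source, by its own unit vector. The sink's matrix is now $H_\omega$ with $Y$ more columns, so its rank is at most $F_\omega+Y$.

Generate all transmissions in order of sending time. We attach a vector to each token and maintain three properties:

- The vectors of all tokens are linearly independent.
- A stored token has the vector of a packet held by that node.
- A token carried by $e$ has the vector of $e$.

Initially, the tokens are the extra packets. A marked transmission that starts a path has a new unit vector, and we make it a token with probability $u$.

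Now consider step 2 for a marked $e$, with $M\ge1$ tokens in the store. Let $U$ be the span of all tokens outside this store, and let $V$ be the span of the sender's $\omega$-packets. The vector $x$ of $e$ is uniform on $V$. The $M$ stored vectors lie in $V$ and are independent modulo $U$. Hence, given the past, $x\notin U$ with probability at least $1-t^M$. Using an extra coin, choose a subevent of conditional probability exactly $1-t^M$.

On this subevent $x$ is nonzero modulo $U$. By the exchange lemma, $x$ and some $M-1$ of the stored vectors are independent modulo $U$. Keep those in the store, and move the remaining token to $e$, giving it the vector $x$.

The three properties persist, and the token counts follow the token process. At the end, the sink has received $D$ independent vectors. So $D\le F_\omega+Y$. ∎

**Proof of Lemma 2.** Put $\sigma_y=p(1-t^y)$. Define a distribution $\pi$ by
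$$\pi(y)(1-pu)\,\sigma_y=\pi(y-1)\,pu\,(1-\sigma_y),\qquad y\ge1. \tag{6}$$
It can be normalized because $\pi(y)/\pi(y-1)\to u(1-p)/(1-pu)<1$.

Let $y\sim\pi$ and $\xi\sim\text{Bernoulli}(pu)$ be independent, and let $M=y+\xi$. By (6), $\Pr[\xi=1\mid M]=\sigma_M$. Step 2, averaged over its fresh mark, therefore resamples the pair (store size, number of tokens on the path) from its conditional distribution given its sum.

Suppose the stores start independently with distribution $\pi$. By induction, after each step, the store sizes and the token counts on the started paths are independent, with distributions $\pi$ and Bernoulli$(pu)$. In particular, $D$ is Binomial$(n,pu)$.

Start the stores instead independently from $\pi(y)\theta^y/Z$, where $Z=\mathbb E_\pi\theta^y$. The density of this start with respect to the previous one is $\theta^YZ^{-N}$. Thus
$$\mathbb E\,\theta^{D-Y}=Z^{-N}\big(1-pu(1-\theta)\big)^n\le Z^{-N}e^{-npu(1-\theta)} .$$
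By (5), it remains to prove that $Z\ge\mathbb E_{\pi_u}\theta^y$.

Let $\pi'$ be the distribution of $M$, so that $\pi'(y)=\pi(y)(1-pu)/(1-\sigma_y)$. Then
$$\frac{\pi'(y)}{\pi'(y-1)}=\frac{\pi_u(y)}{\pi_u(y-1)}\cdot\frac{1-\sigma_{y-1}}{1-pu}.$$
The last factor decreases in $y$. So $\pi'/\pi_u$ is log-concave, and $\mathcal J=\{y:\pi'(y)\ge\pi_u(y)\}$ is a nonempty interval of integers. Also $\mathbb E\sigma_M=pu$, so $t^y$ has the same mean $1-u$ under $\pi'$ and $\pi_u$.

The function $f(x)=x^{s/\ln Q}$ is concave on $[0,1]$, and $f(t^y)=\theta^y$. Let $\ell$ be the affine function given by its chord over the smallest closed interval containing $\{t^y:y\in\mathcal J\}$. If this interval is a point, take the tangent. Then $f\ge\ell$ on the interval and $f\le\ell$ outside it. Every term of
$$\sum_y\big(\theta^y-\ell(t^y)\big)\big(\pi'(y)-\pi_u(y)\big)$$
is therefore nonnegative, and the terms involving $\ell$ sum to zero. Hence $Z\ge\mathbb E\theta^M\ge\mathbb E_{\pi_u}\theta^y$. ∎

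**Proof of Theorem 1.** The case $s=0$ is trivial. Fix $s>0$ and $u\in(0,1)$, and use the initial stores of Lemma 2 with $p=1/q$. Define
$$\psi(X)=\mathbb E[\theta^{D-Y}\mid X],\qquad \psi^*(X)=\min_{X'\le X}\psi(X').$$
The function $\psi^*$ is nonnegative, nonincreasing and at most $\psi$. Let $X^\omega$ indicate the path transmissions that chose chunk $\omega$. Lemma 1 applies to every $X'\le X^\omega$, so
$$\mathbb E[\theta^{F_\omega}\mid\text{chunk choices}]\le\psi^*(X^\omega).$$
Given the chunk choices, the $F_\omega$ are independent.

For each $e$, the vector $(X_e^\omega)_\omega$ is multinomial, and these vectors are independent. Such a family is negatively associated [19]. In particular, for nonnegative nonincreasing functions of disjoint sets of its variables, the mean of the product is at most the product of the means. Therefore
$$\mathbb E\prod_{\omega\in\Omega}\theta^{F_\omega}\le\prod_{\omega\in\Omega}\mathbb E\psi^*(X^\omega)\le e^{-|\Omega|\phi_{N,\mu}(u,s)}.$$
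Optimizing over $u$ proves the first claim.

Jensen's inequality gives $\mathbb EF_\omega\ge\phi_{N,\mu}(u,s)/s$. Letting $s\downarrow0$ in (2) gives $\mathbb EF_\omega\ge\Psi_{N,\mu}$. For $0<N<\mu$, the last bound follows from (3) with $u=1-\sqrt{N/\mu}$. In the other cases it is immediate. ∎

**Proof of Theorem 2.** Suppose packet $j$ is unrecoverable. Among kernel vectors with $x_j\ne0$, choose one with the fewest nonzero blocks. Say that $x$ *meets* a chunk if it is nonzero on that chunk.

Suppose $x$ misses some chunk. Removing the blocks of that chunk leaves a segment of $q-\tau$ blocks. In this segment, successive nonzero blocks of $x$ are at distance at most $\tau-1$. Otherwise $x$ would split into two parts that meet no common chunk. Each part would lie in the kernel, contradicting minimality.

So one of two cases holds:

- $x$ meets all $q$ chunks.
- $x$ is supported on a run of $m\le q-\tau$ blocks containing packet $j$, and meets all $m+\tau-1$ chunks that intersect this run.

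Fix a run, and let $S$ be the sum of $F_\omega$ over these chunks. There are at most $Q^{mb}$ vectors of the second kind for this run. By (B), each lies in the kernel with conditional probability $Q^{-S}$. For $0\le s\le\ln Q$, the probability that one of them does is at most
$$\mathbb E\min(1,Q^{mb-S})\le\mathbb E\,e^{s(mb-S)}.$$
By Theorem 1, this probability is at most $e^{-I_m}$. In the same way, the first case has probability at most $e^{-qI_*}$. At most $m$ runs of length $m$ contain packet $j$, and there are $q$ such runs in all. This gives both bounds. ∎

**Proof of Corollary 1.** Since $\rho$ is increasing and $e^{-r}\ge1-r$, equation (2) gives
$$\Lambda_{N,\mu}(s)\ge s\Psi_{N,\mu}-\mu s^2/2\ge(b+\Delta)s-\mu s^2/2 .$$
Take $s=\Delta/\mu\le1/2<\ln Q$, and put $z=\Delta^2/2\mu\ge1$. Then $I_*\ge z$ and $I_m\ge mz+\gamma s$. Since $\sum_m me^{-mz}\le3e^{-z}$, the first claim follows.

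Let $K=2\sqrt N+\sqrt{2\ln(4/\epsilon)}$. Condition (1) says $\lambda^2b\ge(1+2\lambda)K^2$. By the arithmetic–geometric mean inequality,
$$\lambda b-K\sqrt\mu\ \ge\ \frac{\lambda^2b-(1+\lambda)K^2}{2\lambda}\ \ge\ \frac{K^2}2\ \ge\ N .$$
So $\Delta\ge\sqrt{2\mu\ln(4/\epsilon)}$, and $\mathrm{PER}\le4e^{-z}\le\epsilon$. ∎

## Appendix II: Proofs for Section IV

**Proof of Lemma 3.** Put $a=u(1-\theta)\le1$ and $c=g(u)-g(\theta u)\ge0$, so that $\phi_{N,\mu}(u,s)=\mu a-Nc$.

Modify the Poisson line in two ways. The source transmits at rate $u$. Each interior node $v_i$ starts with $y_i$ extra packets, where the $y_i$ are independent with distribution $\pi_{\theta u}$. Call the source packets and the extra packets *inputs*, and give each its own unit vector. Let $Y=\sum y_i$, and let $\tilde R$ be the sink's rank at time $\mu$. We compute $\mathbb E\theta^{\tilde R-Y}$ and then bound it from above.

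*Step 1: exact value.* Let $V_i$ be the span of everything held by $v_i,\dots,v_{N+1}$. A packet sent by an interior node $v_i$ is uniform in $V_i/V_{i+1}$. It enlarges $V_{i+1}$ with probability $1-t^{\dim V_i-\dim V_{i+1}}$, and changes no other $V_j$. A source packet enlarges $V_1$ by one dimension.

So the differences $\dim V_i-\dim V_{i+1}$ are the lengths of queues in tandem. They start at $y_i$, the arrival rate is $u$, and the service rate at length $y$ is $1-t^y$. The rank $\tilde R$ counts the departures from the last queue.

The distribution $\pi_u$ satisfies detailed balance for one such queue. By Burke's theorem for birth–death queues [20, Ch. 2], a queue in equilibrium with Poisson arrivals has Poisson departures of the same rate. Applying this to each queue in turn, $\tilde R$ would be Poisson$(u\mu)$ if the $y_i$ had distribution $\pi_u$. Since $\pi_{\theta u}(y)\theta^{-y}=e^c\pi_u(y)$,
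$$\mathbb E\,\theta^{\tilde R-Y}=e^{-\mu a+Nc}. \tag{7}$$

*Step 2: nested spaces.* For a transmission $e$ of an interior node, let $w_e$ list the coefficients with which that packet enters the sink's packets. If $v_N$ sends $e$, then $w_e$ is a unit vector. If $v_i$ sends $e$ and $i<N$, then $w_e$ is a uniform combination of the $w_{e'}$ over the later transmissions $e'$ of $v_{i+1}$.

Let $W(i,r)$ be the span of the $w_e$ for $e$ sent by $v_i$ during $(r,\mu]$. For $r\ge r'\ge0$,
$$W(1,r)\subseteq W(1,r')\subseteq W(1,0)\subseteq W(2,0)\subseteq\dots\subseteq W(N,0).$$
Viewing $v_i$ as a source, $\dim W(i,r)$ is distributed as $R(N-i,(\mu-r)^+)$. These spaces are independent of the source's transmission times and of the $y_i$.

Condition on all times, all $y_i$ and all $w_e$. The sink's matrix has one column for each input, and these columns are now independent. The column of a source packet sent at time $r$ is uniform on $W(1,r)$. The column of an extra packet of $v_i$ is uniform on $W(i,0)$.

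*Step 3: counting the kernel.* Let $J$ be the number of inputs. List the source packets from last to first, followed by the extra packets of $v_1,\dots,v_N$. The corresponding spaces increase along the list. So a vector whose last nonzero entry has space $W$ lies in the kernel with conditional probability $t^{\dim W}$.

Let $A(r)$ count the source packets sent by time $r$. Group the vectors by their last nonzero entry.

- The entry is a source packet sent in $(r-1,r]$, for an integer $1\le r\le\lceil\mu\rceil$. There are at most $Q^{J-Y-A(r-1)}$ such vectors. Each lies in the kernel with probability at most $t^{\dim W(1,r)}$. Both bounds remain valid if we put the zero vector in the group $r=\lceil\mu\rceil$, for which $W(1,r)=0$.
- The entry is an extra packet of $v_i$. There are at most $Q^{J-Y+y_1+\dots+y_i}$ such vectors. Each lies in the kernel with probability $t^{\dim W(i,0)}$.

The kernel has $Q^{J-\tilde R}$ elements. So the conditional mean of $t^{\tilde R-Y}$ is at most
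$$\sum_{r=1}^{\lceil\mu\rceil}t^{A(r-1)+\dim W(1,r)}+\sum_{i=1}^Nt^{\dim W(i,0)-y_1-\dots-y_i}.$$
Apply the concave, subadditive function $x^{s/\ln Q}$, use Jensen's inequality, and take expectations. We have $\mathbb E\theta^{A(r-1)}=e^{-(r-1)a}$ and $\mathbb E\theta^{-y_i}=e^c$. With (7), this gives
$$e^{-\mu a+Nc}\le\sum_{r=1}^{\lceil\mu\rceil}e^{-(r-1)a}\,h\big(N-1,(\mu-r)^+\big)+\sum_{i=1}^Ne^{ic}\,h(N-i,\mu).$$

Some term on the right is at least a fraction $1/(\mu+N+1)$ of the left side. If it is in the second sum, take $(N',\mu')=(N-i,\mu)$. If it is in the first, take $(N',\mu')=(N-1,(\mu-r)^+)$, and use $(\mu-r+1)a\le\mu'a+1$ and $c\ge0$. ∎

**Proof of Theorem 3.** Put $N=\lfloor\nu b\rfloor$ and $\mu=\kappa b$. By (4), $-\ln h(N,\mu)\ge b\Lambda_{\nu,\kappa}(s)$. We prove the reverse inequality up to $o(b)$, and may assume $s>0$. The function
$$c(u)=g(u)-g(\theta u)=\sum_{r\ge1}\frac{(1-\theta^r)u^r}{r(1-t^r)}$$
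has positive derivative and tends to infinity as $u\uparrow1$. So $\phi_{\nu,\kappa}(\cdot,s)$ attains its maximum at some $u^*<1$.

First suppose $\Lambda_{\nu,\kappa}(s)>0$. Then $u^*>0$, and
$$\kappa(1-\theta)=\nu c'(u^*). \tag{8}$$
For each large $b$, take $(N',\mu')$ from Lemma 3 with $u=u^*$. Together with (4), it gives, for every $u$,
$$\phi_{N',\mu'}(u,s)\le-\ln h(N',\mu')\le\phi_{N',\mu'}(u^*,s)+O(\ln b). \tag{9}$$

Let $(\nu',\kappa')$ be a limit point of $(N',\mu')/b$. By (9), $u^*$ maximizes $\phi_{\nu',\kappa'}(\cdot,s)$, so $(\nu',\kappa')$ also satisfies (8). Lemma 3 gives $\nu'=\nu$ or $\kappa'=\kappa$, and (8) then forces both equalities. Hence $(N',\mu')/b\to(\nu,\kappa)$.

On the event that the source is silent until time $\mu-\mu'$, the rank $R(N,\mu)$ is distributed as $R(N,\mu')$. Therefore
$$h(N,\mu)\ge e^{-(\mu-\mu')}h(N,\mu')\ge e^{-(\mu-\mu')}h(N',\mu')\ge e^{-b\Lambda_{\nu,\kappa}(s)-o(b)}.$$

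Now suppose $\Lambda_{\nu,\kappa}(s)=0$. As a function of $\kappa$, this quantity is continuous and unbounded. It thus takes arbitrarily small positive values at larger $\kappa$. Since $h$ is nonincreasing in $\mu$, the first case shows that the limit is zero. ∎

## Appendix III: Proof of Theorem 4

Write $\kappa=1+\lambda$, $L=\Lambda_{\nu,\kappa}$ and $\Psi=\Psi_{\nu,\kappa}$. Define
$$\Gamma_m(s)=(m+\tau-1)L(s)-ms,\qquad \mathcal E_m=\sup_{0\le s\le\ln Q}\Gamma_m(s),$$
so that $\mathcal E=\inf_m\mathcal E_m\ge0$.

By Theorem 3, $L$ is a limit of concave functions on $[0,\ln Q]$, and so is concave there. At each interior point it is touched from below by a smooth function $\phi_{\nu,\kappa}(u^*,\cdot)$. Hence it is continuously differentiable on $(0,\ln Q)$. By the definition of $C_Q$, the numbers $\Psi-1$ and $1-\nu C_Q(\lambda)$ have the same sign.

*Part (ii) and the upper bound on $P_{\rm all}$.* Suppose $\Psi>1$. By (2), $\mathcal E_*:=\sup_{0\le s\le \ln Q}[L(s)-s]>0$. Since $L\ge0$, we have $\mathcal E_m\ge m\mathcal E_*$, so $\mathcal E>0$. Theorem 2 gives
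$$P_{\rm all}(b)\le\sum_{m\ge1}me^{-b\mathcal E_m}\le e^{-(b-1)\mathcal E}\sum_{m\ge1}me^{-m\mathcal E_*}=O(e^{-b\mathcal E}).$$

Suppose $\Psi\le1$. The function $\kappa u-\nu\rho(u)$ is strictly concave, at most $1$, and zero at $u=0$. Applying (2) at a maximizing $u$ shows that $L(s)<s$ for $s>0$. Fix a small $\eta>0$. For $s\le\eta$, we have $\Gamma_m(s)\le(\tau-1)\eta$. For $s>\eta$, concavity gives $L(s)/s\le L(\eta)/\eta<1$, so $\Gamma_m(s)\le0$ for all such $s$ once $m$ is large. Hence $\mathcal E=0$, and $P_{\rm all}(b)\le e^{-b\mathcal E}$ trivially.

*The lower bound on $P_{\rm line}$.* Fix $m$, and put $d=m+\tau-1$. For $q>d$, take a run of $m$ blocks, and let $S$ be the sum of $F_\omega$ over the $d$ chunks that intersect it. In the matrix of (B), the $mb$ columns of this run are supported on $S$ rows. They are independent random vectors, each uniform on a subspace.

Suppose the first $mb-1$ columns are linearly independent, with span $V$, and the last column is uniform on $U$. It lies in $V$ with probability
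$$\frac{|U\cap V|}{|U|}=\frac{|V|}{|U+V|}\ge Q^{mb-1-S}.$$
Any linear dependence among these columns makes one of the $mb$ packets unrecoverable. Therefore
$$P_{\rm line}(b)\ge\frac1{mb}\,\mathbb E\min(1,Q^{mb-1-S}), \tag{10}$$
where, after letting $q\to\infty$, $S$ is a sum of $d$ independent copies of $R(N,\kappa b)$.

Fix $0<s<\ln Q$, and tilt the distribution of $S$ by the weight $e^{-sS}$. By Theorem 3, for small $|z|$, the tilted value of $b^{-1}\ln\mathbb Ee^{zS}$ tends to $dL(s)-dL(s-z)$. Chernoff's bound then shows that $S/b\to x:=dL'(s)$ in tilted probability. Undoing the tilt, for every $\eta>0$,
$$\Pr\big[|S/b-x|\le\eta\big]\ge\exp\big(-b\,[dL(s)-sx+s\eta+o(1)]\big).$$
Insert this in (10), note that $x-m=\Gamma_m'(s)$, and let $\eta\downarrow0$. We obtain
$$\limsup_{b\to\infty}-\frac1b\ln P_{\rm line}(b)\le\Gamma_m(s)-s\Gamma_m'(s)+\max\{\Gamma_m'(s),0\}\ln Q .$$

The derivative $\Gamma_m'$ is continuous and nonincreasing. If it has a zero in $(0,\ln Q)$, take $s$ there. If it is positive throughout, let $s\uparrow\ln Q$. If it is negative throughout, let $s\downarrow0$. In each case the sum of the last two terms vanishes or tends to zero, so the left side is at most $\mathcal E_m$. Since $m$ is arbitrary and $P_{\rm line}\le P_{\rm all}$, part (i) follows.

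*Part (iii).* On the Poisson line, the spaces held by successive nodes are nested. Let $r_i$ be the rank at $v_i$. Then $r_i(0)=0$, and $r_i$ increases by one at rate $1-t^{r_{i-1}-r_i}$, with $r_0=\infty$. Thus the positions $r_i-i$ form the $q$-TASEP with parameter $t$ and step initial condition.

We use its law of large numbers ([16], and [17, Sec. 1.1 and Theorem 1] for the full parameter range). In our notation it states that, for every $0<u<1$,
$$\frac{r_i(\rho'(u)\,i)}{i}\longrightarrow u\rho'(u)-\rho(u)\quad\text{in probability as }i\to\infty .$$
Here $u$ is the quantity written $q^\theta$ in [17].

If $\kappa/\nu>\rho'(0)$, choose $u$ with $\rho'(u)=\kappa/\nu$. Then $\nu[u\rho'(u)-\rho(u)]=\Psi$. Otherwise $\Psi=0$, and we take $u$ arbitrarily small. In both cases $\kappa b\le\rho'(u)(N+1)$. Monotonicity in time then gives, for every $\eta>0$,
$$\Pr\big[R(N,\kappa b)>(\Psi+\eta)b\big]\to0 .$$

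The number of recoverable packets is at most the rank of the decoding matrix, which is at most $\sum_\omega\min(F_\omega,\tau b)$. Consequently,
$$P_{\rm line}(b)\ge1-\frac1b\,\mathbb E\min\big(R(N,\kappa b),\tau b\big)\ge1-\Psi-o(1).\qquad∎$$
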